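# Online Parallel Scheduling of Jobs With Known Sizes: The Competitive Ratio for Speedup $k^p$ Is of Order $1/(1-p)$, up to a $\sqrt{\log}$ Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a job running on $k$ servers is served at rate $k^p$, where $0<p<1$ and servers are continuously divisible. If all jobs are present at time 0, the heSRPT policy of Berg, Vesilo and Harchol-Balter minimizes mean flow time. The best policy for jobs that arrive over time was left open. Since SRPT is optimal under arbitrary arrivals when $p=1$, one might expect the problem to become easy as $p$ approaches 1.

We prove the opposite. Let $c=1/(1-p)$. For $p\ge 1/2$, every online policy has competitive ratio $\Omega(c/\sqrt{\log c})$, even if it is randomized and learns each job's exact size on arrival. We also show that heSRPT, recomputed at each arrival, is $(c+2)$-competitive. Its worst-case ratio is therefore within a factor $O(\sqrt{\log c})$ of the best possible. Among policies that see only the order of the remaining sizes, the best ratio is $\Theta(c)$, and heSRPT attains this order.

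## 1 Introduction

A data center that runs parallelizable jobs must keep deciding how many servers each job receives. Concentrating servers on short jobs removes those jobs quickly. Spreading servers across many jobs completes more work, because each job has diminishing returns.

Berg, Vesilo and Harchol-Balter [1] resolved this trade-off for jobs of known size that are all present at time 0 and follow the speedup function $s(k)=k^p$. Their optimal policy is called heSRPT. They suggested it as a heuristic for arriving jobs and asked for the optimal policy in that setting.

We study their question for arbitrary arrivals, comparing an online policy with a schedule that knows the future. At $p=1$ this knowledge is worthless, because Shortest Remaining Processing Time (SRPT) is optimal on every input [2]. We show that as $p$ tends to 1 from below, it is worth a factor of $(1-p)^{-1+o(1)}$.

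### Prior Work

The online version of heSRPT performs well in simulation [3]. Vaze and Nair [4] noted the difficulty of analyzing it. They instead analyzed a policy that shares servers among the latest arrivals. Its competitive ratio depends only on $p$ and is at most 345 for $1/3\le p\le 1/2$. Earlier, Edmonds [5] gave a bound exponential in $1/(1-p)$ for equal sharing, and Vaze [6] extended [4] to jobs with phases. These policies ignore job sizes, so it is natural that their guarantees deteriorate near $p=1$. We know of no earlier result showing that policies with known sizes must also deteriorate.

Leonardi and Raz [7] proved logarithmic lower bounds for identical machines. Im, Moseley, Pruhs and Torng [8] did so for the speedup function $\min(k,k^p)$. In those models, a policy that falls behind gains no efficiency once it has more jobs than servers. Under $k^p$, every additional job makes it more efficient, so those bounds do not carry over. With $(1+\eta)$-speed servers, ratios polynomial in $1/\eta$ are known for very general speedup functions [9, 10].

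We borrow several ideas. Nesting time scales in a lower bound follows [7]. Separating jobs by pricing the capacity constraint is the Lagrangian method of Whittle [11], and related methods appear for parallelizable jobs with stochastic arrivals in [12]. Our upper bound builds a potential from the optimal cost of finishing the current jobs, in the spirit of [10, 13, 14].

### Our Model

There are $N$ servers, treated as a continuously divisible resource, and finitely many jobs. Job $j$ arrives at time $a_j$ with a positive size. If it holds a fraction $\theta_j(t)$ of the servers, it is served at rate $(\theta_j(t)N)^p$. We require $\sum_j\theta_j(t)\le1$. Dividing all sizes by $N^p$, we take the rate to be $\theta_j(t)^p$. Throughout,
$$c=\frac1{1-p}.$$

If job $j$ completes at time $T_j$, its flow time is $F_j=T_j-a_j$. Let $F^P=\sum_jF_j$ under policy $P$, and let $F^*$ be the infimum of total flow time over all schedules.

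An *online* policy knows $p$ and learns of each job, with its size, on arrival. It may be randomized. Its *competitive ratio* is the supremum of $\mathbb E[F^P]/F^*$ over all fixed inputs.

An online policy is *ordinal* if it is not told sizes. It observes only arrivals, departures, and the order of the remaining sizes at each moment. It may remember everything it has seen. We assume that a policy and its random bits determine a unique schedule up to any given time.

When $m$ jobs are present, with remaining sizes $x_1\ge\dots\ge x_m$, *heSRPT* uses the allocation from [1],
$$\theta_i=\Big(\frac im\Big)^c-\Big(\frac{i-1}m\Big)^c .$$
Thus heSRPT is ordinal.

### Why the Lower Bound Is Counter-intuitive

Foresight cannot help a schedule empty the system sooner. Under any schedule, the norm $\|x\|_{1/p}$ of the remaining sizes falls at rate at most 1. Under the makespan policy heLRPT of [1], it falls at rate exactly 1. An arrival of size $x$ changes a norm $\nu$ to $(\nu^{1/p}+x^{1/p})^p$, which is increasing in $\nu$. Hence heLRPT, run online, is empty whenever any schedule is empty.

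However, heLRPT is efficient because it keeps many jobs unfinished. This is costly if a long stream of much smaller jobs then arrives. A schedule that knows the future can keep jobs unfinished only when it is safe. Each such decision changes the service rate by only about $1-p$. Our construction poses the decision at nearly $1/(1-p)$ time scales at once, and the resulting costs add up.

### Contributions

- Our main result is a lower bound of $\Omega(c/\sqrt{\log c})$, for $p\ge1/2$, on the competitive ratio of every online policy (Theorem 2).
- We prove that heSRPT is $(c+2)$-competitive (Theorem 1). At $p=1/2$ this gives 4, compared with 345 in [4].
- We prove a lower bound of $\Omega(c)$ for ordinal policies, so heSRPT is optimal among them up to an absolute constant (Theorem 3).
- We show that $(1+\eta)$-speed servers still leave a ratio of $\Omega(1/(\eta\log(1/\eta)))$, for a suitable $p$ depending on $\eta$ (Corollary 4).

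## 2 A Warm-up: heSRPT With Arrivals

**Theorem 1.** *For every $0<p<1$ and every input,*
$$F^{\mathrm{heSRPT}}\le R\,F^*,\qquad\text{where } R=\min\Big\{c^2,\frac{c^2}{c-1}\Big\}\le c+2 .$$

*Proof.* Let $w_0=0$ and $w_i=(i^c-(i-1)^c)^{1/c}$. This sequence is increasing. With $m$ jobs present, heSRPT serves the $i$th largest at rate $r_i=(w_i/m)^{c-1}$. Thus the order of its jobs is preserved between arrivals, and $\sum_iw_ir_i=m$.

Fix any schedule with finite flow time. Suppose it has $m^*$ jobs, with remaining sizes $y_j$ and allocations $\phi_j$. Define
$$\Phi=\sum_{i=1}^m w_ix_i-\sum_jG(y_j),\qquad G(y)=\sum_{i=1}^m(w_i-w_{i-1})\min(x_i,y).$$

Let $A(u)$ count the jobs with $x_i>u$. The first sum in $\Phi$ equals $\int_0^\infty\sum_{i\le A(u)}w_i\,du$, and $G(y)=\int_0^yw_{A(u)}\,du$. An arrival of size $x$ therefore raises the first sum by the new value of $G(x)$. The new term of the second sum cancels this, and its old terms can only grow. So arrivals do not increase $\Phi$. Departures cause no jump.

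Between these events $\Phi$ is Lipschitz. Suppose $m\ge1$, and let $k=A(y_j)$. At almost every time,
$$-\frac{d}{dt}G(y_j)=w_k\phi_j^p+\sum_{i>k}(w_i-w_{i-1})r_i .$$
Ties do not matter here, since two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. The weighted arithmetic-geometric mean inequality gives
$$w_k\phi_j^p\le pm\phi_j+\frac{w_k^c}{c\,m^{c-1}} .$$
Appendix A shows that, for $0\le k\le m$,
$$w_k^c+c\sum_{i=k+1}^m(w_i-w_{i-1})w_i^{c-1}\le R\,m^{c-1}. \tag{1}$$
Summing over $j$ gives
$$\Phi'\le-m+pm+\frac{Rm^*}{c}=\frac{Rm^*-m}{c}.$$
This also holds when $m=0$. Since $\Phi$ begins and ends at 0, integration gives $\int m\,dt\le R\int m^*\,dt$. These integrals are the two total flow times. ∎

## 3 Lower Bounds on Total Flow Time

### 3.1 Overview of Our Results

In the following statements, $\gamma>0$ is an absolute constant, and policies may be randomized.

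**Theorem 2 (Known Sizes).** *For every $1/2\le p<1$, every online policy has competitive ratio at least $\gamma c/\sqrt{\ln c}$.*

**Theorem 3 (Known Order).** *For every $0<p<1$, every ordinal policy has competitive ratio at least $\gamma c$.*

**Corollary 4 (Faster Servers).** *For every sufficiently small $\eta>0$, there is a $p<1$ for which every online policy with $(1+\eta)$-speed servers has ratio at least $\gamma/(\eta\ln(1/\eta))$ against the unit-speed optimum.*

We construct a random workload together with a time-varying price for servers (Section 3.2). The price lets us bound total flow time by considering one job at a time (Section 3.3). The workload has many nested levels. The deep levels contribute a nonnegative amount to the bound and are cheap to serve offline (Section 3.4). Each top level contributes a positive amount. Two choices of top levels give Theorem 2 (Section 3.5) and Theorem 3 (Section 3.6).

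Let
$$\delta=\frac1p-1=\frac1{c-1}.$$
We assume that $\delta$ is below a small absolute constant. For other values, Theorems 2 and 3 follow by decreasing $\gamma$, since every ratio is at least 1. All constants hidden by $O$ and $\Omega$ are absolute.

### 3.2 Nested Workloads and Prices

The construction has three parameters, which satisfy
$$\lambda_0\ge\frac1{30\delta^2},\qquad 1\le\Delta\le\frac1\delta,\qquad 1\le B\le\frac1{10\delta}.$$
Let $D=\lfloor1/(\delta\Delta)\rfloor$ and $J=\lceil\delta^{-1}\ln(1/\delta)\rceil$. Level $d$ has a price $\lambda_d$ and a pause parameter $B_d$:

| Level | $\lambda_d$ | $B_d$ |
|---|---|---|
| active, $0\le d<D$ | $\lambda_0e^{\delta\Delta d}$ | $B$ |
| neutral, $D\le d<D+J$ | $\lambda_0e^{\delta\Delta D}e^{\delta(d-D)}$ | $1/(10\delta)$ |
| bottom, $d=D+J$ | $2\lambda_{d-1}$ | $1/2$ |

Prices increase with $d$, and $\lambda_D\le e\lambda_0$. Also, for every $d<D+J$,
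$$B_{d+1}\,(\lambda_{d+1}/\lambda_d)^{1/\delta}\ge2B_d. \tag{2}$$

A *level-$d$ run* fills a time interval with $n$ consecutive level-$d$ *gadgets* of equal length. A gadget releases some jobs of its own and divides its interval into *own time* and *pauses*. Each pause is filled by a level-$(d+1)$ run. The workload is one level-0 run on $[0,1)$. Different gadgets make independent random choices.

We describe each gadget in its own time unit. It is fitted to its interval by multiplying times and sizes by a common factor. Every gadget will be at least 1 unit long, with jobs of size at most 3 units.

A *level-$d$ batch* consists of $W_d=\lceil\delta\lambda_d/B_d\rceil$ jobs of size $W_d^{-p}$. Equal sharing completes a batch in exactly one unit of time.

- A *neutral gadget* is a pause of length $4B_d$ followed by one unit of own time. One batch arrives at the start of the own time.
- A *bottom gadget* is the same, without the pause.
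- *Active gadgets* are defined in Sections 3.5 and 3.6.

Both neutral and active gadgets have the following property.

**(P)** The gadget begins with a pause, and every maximal stretch of its own time directly follows a pause at least $4B_d$ times as long.

The own times of all gadgets partition $[0,1)$. Let $\lambda(t)=\lambda_d$ during the own time of a level-$d$ gadget. These prices are used only in the analysis.

**Lemma 1.** *Let $t_0$ be the start of a level-$d$ run, or the start of a pause of one of its $n$ gadgets. For every $t\ge t_0$ in that run,*
$$\int_{t_0}^t\Big(\frac{\lambda_d}{\lambda(s)}\Big)^{1/\delta}ds\le\frac{t-t_0}{2B_d}.$$

*Proof.* We induct upward from the bottom level, where equality holds. At any other level, the integrand is 1 during level-$d$ own time. By (P), this time contributes at most $(t-t_0)/(4B_d)$.

The rest of $[t_0,t]$ consists of initial segments of level-$(d+1)$ runs. By induction and (2), a segment of length $L$ contributes at most
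$$\Big(\frac{\lambda_d}{\lambda_{d+1}}\Big)^{1/\delta}\frac{L}{2B_{d+1}}\le\frac L{4B_d}.$$
Adding these contributions proves the claim. ∎

Fix a policy $P$. Define the *charge* of job $j$ and the *surplus* of a level-$d$ gadget $g$ by
$$Q_j=F_j+\int_0^1\lambda(t)\theta_j(t)\,dt,\qquad S_g=\sum_{j\text{ released by }g}Q_j-\lambda_d\cdot(\text{own time of }g).$$
Because $\sum_j\theta_j(t)\le1$, we have $F^P\ge\sum_gS_g$.

We discard the end of each run. Let $n_0=\lceil5\lambda_{D+J}\rceil$. Call a gadget *late* if it is among the last $n_0$ of its run, and *early* otherwise. The lengths of the late gadgets sum to at most $(D+J+1)n_0/n$. Each has surplus at least $-\lambda_{D+J}$ times its length. We take $n\ge2n_0$ large enough that
$$F^P\ge\sum_{g\text{ early}}S_g-1. \tag{3}$$
We also take $n$ large enough that each gadget's time unit is less than a quarter of its parent's.

The workload has finitely many possible outcomes. It therefore suffices to bound $\mathbb E[F^P]$ from below over the random workload, and to bound $F^*$ from above on every outcome.

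### 3.3 The Charge of a Single Job

Charges and surpluses scale linearly with the time unit, so we compute in the unit of the gadget under consideration.

Consider a job of an early level-$d$ gadget. We assign it a *reference allocation* $\bar\theta\le1$ and a *reference duration* $\ell\le4$ such that its size is $\bar\theta^p\ell$. For a batch job, $\bar\theta=1/W_d$ and $\ell=1$. Define its *excess* $\xi$ by
$$Q_j=\lambda_d\bar\theta\,(\ell+\delta\xi).$$

If the job outlives its run, then $Q_j\ge F_j\ge n_0\ge5\lambda_d$, so $\xi\ge1/\delta\ge\Delta$. Every lower bound on $\xi$ that we use is at most $\Delta$. **In deriving these bounds, we may therefore assume that the job completes within its run.**

Let
$$v(t)=\Big(\frac{\theta_j(t)}{\bar\theta}\Big)^p,\qquad z(t)=\frac1\delta\ln\frac{\lambda(t)}{\lambda_d}.$$
Then $\int v\,dt=\ell$. Within the run $z\ge0$, with equality during level-$d$ own time. With the convention $0\ln0=0$, the inequality $e^u\ge1+u$ gives
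$$\lambda\theta_j=\lambda_d\bar\theta\,v\,e^{\delta(z+\ln v)}\ge\lambda_d\bar\theta\,\big(v+\delta v(z+\ln v)\big).$$
Hence
$$\xi\ge\frac{F_j}{\delta\lambda_d\bar\theta}+\int v(z+\ln v)\,dt. \tag{4}$$
We will repeatedly use the following inequality, obtained by minimizing over $v\ge 0$. For every real $\beta$,
$$v(z+\ln v)\ge(\beta+1)v-e^{\beta-z}. \tag{5}$$

Call the job *light* if $\delta\lambda_d\bar\theta\le B_d$. Batch jobs are light. For a light job, let $f=1/B_d+v(z+\ln v)$ while it is present, and $f=0$ otherwise. Then $\xi\ge\int f\,dt$, and $f\ge v\ln v$.

The next lemma bounds the cost of carrying work into a pause.

**Lemma 2.** *Consider a light job that completes within its run. Let $t_0\ge a_j$ be the start of a pause of a level-$d$ gadget in that run, and let $X=\int_{t_0}^\infty v\,dt$.*

*(a) We have $\int_{t_0}^\infty f\,dt\ge X$.*

*(b) If level $d$ is active, $X\le1$, and the pause has length at least $2B\Delta$, then $\int_{t_0}^\infty f\,dt\ge\Delta X$.*

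*(c) If $t_0=a_j+\ell$, then $\xi\ge\int_{a_j}^{t_0}(\sqrt v-1)^2\,dt$.*

*Proof.* Parts (a) and (b) are trivial if $T_j\le t_0$. Otherwise, (5) with $\beta=0$ and Lemma 1 give
$$\int_{t_0}^\infty f\,dt\ge X+\frac{T_j-t_0}{2B_d}.$$
This proves (a). It also proves (b) if the job outlasts the pause, since the last term is then at least $\Delta$.

If the job completes during the pause, use (5) with $\beta=\Delta$. Here $e^{\Delta-z}=(\lambda_{d+1}/\lambda)^{1/\delta}$. Lemma 1, applied to the run filling the pause, bounds its integral over $[t_0,T_j]$ by $(T_j-t_0)/(2B_{d+1})$. Since $B_{d+1}\ge B_d$, the term $1/B_d$ in $f$ covers this. This proves (b).

For (c), note that $X=\int_{a_j}^{t_0}(1-v)\,dt$. By (a),
$$\xi\ge\int_{a_j}^{t_0}(v\ln v-v+1)\,dt.$$
Finally, $\ln\sqrt v\ge1-1/\sqrt v$ gives $v\ln v-v+1\ge(\sqrt v-1)^2$. ∎

### 3.4 The Neutral and Bottom Levels

**Lemma 3.** *Every early neutral or bottom gadget has nonnegative surplus. The jobs of all neutral and bottom gadgets can be served during their gadgets' own time, with total flow time $O(\delta^2\lambda_0)$. Moreover, $\int_0^1\lambda\,dt=O(\lambda_0)$.*

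*Proof.* An early neutral gadget is followed by the first pause of the next gadget. Lemma 2(c) gives $\xi\ge0$ for each of its jobs. At the bottom level, $f=2+v\ln v>0$ while the job is present, so again $\xi\ge0$. In both cases the batch has total charge at least $\lambda_d$, which is the price of the own time.

To schedule these jobs, share the servers equally within each batch as it arrives. Own time is a fraction $\delta/(0.4+\delta)\in[2\delta,3\delta]$ of a neutral gadget. Thus the runs of level $D+k$ have total length at most $e^{-2\delta k}$.

For $k<J$, we have $W_{D+k}=O(\delta^2\lambda_0e^{\delta k})$, where the assumption $\delta^2\lambda_0\ge1/30$ absorbs the rounding. Similarly, $W_{D+J}=O(\delta\lambda_0e^{\delta J})$. Since $e^{-\delta J}\le\delta$, the total flow time is
$$O\Big(\delta^3\lambda_0\sum_{k\ge0}e^{-\delta k}+\delta\lambda_0e^{-\delta J}\Big)=O(\delta^2\lambda_0).$$
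In the same way,
$$\int_0^1\lambda\,dt\le e\lambda_0+O\Big(\delta\lambda_0\sum_{k\ge0}e^{-\delta k}+\lambda_0e^{-\delta J}\Big)=O(\lambda_0).\qquad∎$$

### 3.5 Policies That Know Every Size

Set
$$H=2\lceil50\ln(1/\delta)\rceil,\qquad\lambda_0=\delta^{-3},\qquad\Delta=16H,\qquad B=\frac1{\delta\sqrt H}.$$
These values satisfy the conditions of Section 3.2.

**The reserve gadget.** Each active gadget has length $66BH$ and begins with a pause of length $32BH$. Call the end of this pause time 0. The gadget draws $K$ uniformly from $\{1,\dots,H\}$.

A single *reserve job* of size 2 arrives at time 0. One batch arrives at each of the times $0,1,\dots,K-1$. The interval $[0,K)$ is own time. An independent fair coin then selects one of two endings.

- **Interrupted.** A second pause starts at time $K$. It lasts until the final 2 units of the gadget, which are own time.
- **Clear.** Own time continues until $K+2-\delta\lfloor K/2\rfloor$. A second pause fills the rest of the gadget.

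The own time totals at most $H+2\le2H$. Both pauses therefore have length at least $32BH=2B\Delta$, and (P) holds.

The clear ending offers slightly less than $K+2$ units of own time. A schedule that knows the ending can make up the difference by serving batches in pairs.

**Lemma 4.** *In either ending, the jobs of a reserve gadget can be completed during its own time, with every batch job having flow time at most 3.*

*Proof.* In the interrupted ending, serve each batch on arrival. Serve the reserve job in the final 2 units.

In the clear ending, note that equal sharing completes two batches together in time $2^p$. For small $\delta$,
$$2^p=2-(2\ln2)\delta+O(\delta^2)\le2-\delta.$$
For $1\le i\le\lfloor K/2\rfloor$, serve batches $2i-1$ and $2i$ in the window $[2i-1,\,2i+1-\delta]$. If $K$ is odd, serve the last batch in $[K,K+1]$.

These windows are disjoint. They lie within the own time, since $\delta H/2\le1$. Their total length is $K-\delta\lfloor K/2\rfloor$, which leaves exactly 2 units for the reserve job. ∎

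An online policy must act without knowing $K$ or the ending.

**Lemma 5.** *Fix the policy's random bits and the choices of all other gadgets. In its own time unit, an early reserve gadget has expected surplus at least $\delta\lambda_0H/20$.*

*Proof.* We bound the excess of each job and then add.

**The reserve job.** Take $\bar\theta=1$ and $\ell=2$, and write $b=\delta\lambda_d\le e\delta^{-2}$. Since $z\ge 0$, inequality (5) with $\beta=-\ln b$ gives $v(z+\ln v)\ge(1-\ln b)v-1/b$. By (4),
$$\xi\ge2(1-\ln b)\ge-4\ln(1/\delta)\ge-\frac H{25}. \tag{6}$$

**A batch job.** Fix a job of batch $i$, which arrives exactly when $K\ge i$. For $i\le k\le H$, let $y_k=\int_{k-1}^kv\,dt$ in the outcome $K=H$. Let $y_{H+1}=1-\sum_{k=i}^Hy_k$, and put
$$h=-\sum_{k=i}^{H+1}y_k\ln y_k\ge0 .$$

The input before time 0 does not depend on $K$ or the coin, because the gadget and its first pause have fixed lengths. Hence, for any $K$, the input before time $K$ is the same as in the outcome $K=H$. The policy is online, so its schedule before time $K$ is also the same.

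For $K\ge i$, the job therefore has a fraction $X_K=\sum_{k>K}y_k$ of its work left at time $K$. Jensen's inequality on each unit interval gives
$$\int_{i-1}^Kf\,dt\ge\sum_{k=i}^Ky_k\ln y_k\ge-h .$$

In the interrupted ending, Lemma 2(b) now gives
$$\xi\ge-h+\Delta X_K .$$

In the clear ending, own time continues for at most 2 units after time $K$. On that stretch, apply (5) with $\beta=-1-\Delta/2$. From the second pause onward, apply Lemma 2(a). This gives
$$\xi\ge-h-\tfrac\Delta2X_K-e^{-\Delta/2}.$$

Now average over the coin and over $K$. We have $\Delta/(4H)=4$ and $\sum_{K=i}^HX_K=\sum_k(k-i)y_k$. Therefore
$$\mathbb E\big[\xi\,\mathbf 1_{K\ge i}\big]\ge\sum_{k=i}^{H+1}y_k\big(\ln y_k+4(k-i)\big)-e^{-8H}.$$
By concavity of the logarithm, the sum is at least
$$-\ln\sum_{l\ge0}e^{-4l}=\ln(1-e^{-4})>-0.019.$$
Thus
$$\mathbb E\big[\xi\,\mathbf 1_{K\ge i}\big]\ge-\frac1{50}. \tag{7}$$

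**The total.** The reference terms $\lambda_d\bar\theta\ell$ sum to $\lambda_d(K+2)$. This equals the price of the own time in the interrupted ending. It exceeds that price by $\delta\lambda_d\lfloor K/2\rfloor$ in the clear ending.

Since $H$ is even, $\mathbb E\lfloor K/2\rfloor=H/4$. The reference allocations of each batch sum to 1. By (6) and (7),
$$\mathbb E[S_g]\ge\delta\lambda_d\Big(\frac H8-\frac H{25}-\frac H{50}\Big)\ge\frac{\delta\lambda_0H}{20}.\qquad∎$$

**Proof of Theorem 2.** Own time is at most a fraction $1/(33B)$ of a reserve gadget, and $D\le B$. Hence, in every outcome, the runs of each active level have total length at least $1/2$. The early gadgets of that level have total length at least $1/4$.

A gadget's length is determined by its ancestors. By Lemma 5, an early reserve gadget contributes expected surplus $\Omega(\delta\lambda_0/B)$ per unit of length. There are $D=\Theta(1/(\delta H))$ active levels. Thus (3) and Lemma 3 give
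$$\mathbb E[F^P]\ge\Omega\Big(\frac{D\delta\lambda_0}{B}\Big)-1=\Omega\Big(\frac{\delta\lambda_0}{\sqrt H}\Big). \tag{8}$$

To bound $F^*$, combine the schedules of Lemmas 3 and 4. This is feasible because the own times are disjoint. In a reserve gadget of length $66BH$, the batch jobs have total flow time at most $3HW_d$. The reserve job has flow time at most the gadget's length. Since $W_d=O(\delta\lambda_0/B)$ at active levels,
$$F^*\le D\cdot O\Big(\frac{\delta\lambda_0}{B^2}+1\Big)+O(\delta^2\lambda_0)=O(\delta^2\lambda_0). \tag{9}$$
Here we used $D/B^2\le\delta$ and $D\le1/\delta=\delta^2\lambda_0$.

Dividing (8) by (9) gives $\Omega(1/(\delta\sqrt H))=\Omega(c/\sqrt{\ln c})$. ∎

**Proof of Corollary 4.** A policy with speed $1+\eta$ is equivalent to a unit-speed policy whose allocations sum to at most $(1+\eta)^{1+\delta}\le1+3\eta$. In the proof of (8), the capacity constraint was used only to obtain (3). The extra capacity subtracts at most $3\eta\int_0^1\lambda\,dt=O(\eta\lambda_0)$ from that bound.

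So (8) survives whenever $\eta\le\gamma'/(c\sqrt{\ln c})$, for a small absolute constant $\gamma'$. Choose $p$ so that $c=\gamma'/(\eta\sqrt{\ln(1/\eta)})$. Then $c\le1/\eta$, so this condition holds, and $c/\sqrt{\ln c}\ge\gamma'/(\eta\ln(1/\eta))$. ∎

### 3.6 Policies That Know Only the Order

Now set
$$\lambda_0=\frac1{30\delta^2},\qquad\Delta=1,\qquad B=\frac1{10\delta}.$$

**The pair gadget.** Each active gadget has length $20B$ and begins with a pause of length $16B$. At the end of this pause, which we call time 0, two jobs arrive. Their sizes are 1 and $\kappa$, where $\kappa$ is uniform on $\{2,3\}$. Own time lasts for
$$\tau_\kappa=(1+\kappa^{1/p})^p<4,$$
and a second pause fills the rest. Property (P) holds.

A job of size $x$ has reference duration $\tau_\kappa$ and reference allocation $(x/\tau_\kappa)^{1/p}$. These two allocations sum to 1, and they complete both jobs at time $\tau_\kappa$. Both jobs are light, since $\delta\lambda_d\le e/(30\delta)\le B$.

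An ordinal policy could learn $\kappa$ by comparing the larger job with an older job. Call an older job a *yardstick* for the gadget if its remaining size at time 0 lies in $(1,4]$. Whether a yardstick exists does not depend on this gadget's $\kappa$.

**Lemma 6.** *Fix an ordinal policy, its random bits, and the choices of all other gadgets. An early pair gadget has nonnegative surplus. If it has no yardstick, its expected surplus is at least $\delta\lambda_0/1000$ in its own time unit.*

*Proof.* The surplus equals $\delta\lambda_d\sum\bar\theta\xi$, summed over the two jobs. It is nonnegative by Lemma 2(c).

Suppose there is no yardstick. No further job arrives before time 1, and every job receives less than 1 unit of service before then. The job of size $\kappa$ therefore has remaining size in $(1,3]$ throughout $[0,1)$. Every other job has remaining size at most 1 throughout this interval, or greater than 3 throughout it.

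The policy thus makes the same observations for both values of $\kappa$. It serves the size-1 job at the same rate $r(t)\le 1$ on $[0,1)$ in both cases. For that job $v=r\tau_\kappa$, so Lemma 2(c) gives
$$\xi\ge\int_0^1\big(\sqrt{r\tau_\kappa}-1\big)^2dt.$$
This bound is at most $1=\Delta$, as Section 3.3 requires. Minimizing a quadratic in $\sqrt r$ gives
$$\big(\sqrt{r\tau_2}-1\big)^2+\big(\sqrt{r\tau_3}-1\big)^2\ge\frac{(\sqrt{\tau_3}-\sqrt{\tau_2})^2}{\tau_2+\tau_3}.$$
As $\delta\to0$, the right side tends to $(2-\sqrt3)^2/7>1/100$. So $\mathbb E[\xi]\ge1/200$ for small $\delta$. The job's reference allocation is $1/(1+\kappa^{1/p})\ge1/5$, and the claim follows. ∎

Keeping yardsticks is itself expensive.

**Lemma 7.** *In every outcome, $F^P$ is at least $4/5$ times the sum of the lengths of the pair gadgets that have a yardstick.*

*Proof.* Jobs released during a gadget's first pause have size less than one of that gadget's units. A yardstick must therefore have been present throughout this pause, which is $4/5$ of the gadget.

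For a fixed job, the pauses counted in this way are disjoint. Otherwise the job would be a yardstick for some gadget $g$, and also for a gadget $g'$ inside the first pause of $g$. At time 0 of $g'$, its remaining size is at most 4 units of $g'$. This is less than 1 unit of $g$, so it cannot later be a yardstick for $g$. Summing over jobs proves the lemma. ∎

**Proof of Theorem 3.** Own time is at most a fraction $2\delta$ of a pair gadget. The runs of each active level therefore have total length at least $(1-2\delta)^D\ge1/10$. So the lengths of all early pair gadgets sum to at least $D/20$.

By Lemma 6, those without a yardstick contribute expected surplus $\Omega(\delta\lambda_0/B)=\Omega(1)$ per unit of length. Lemma 7 accounts for those with a yardstick. Adding its bound to (3), and using Lemma 3, gives
$$2\,\mathbb E[F^P]\ge\Omega(D)-1=\Omega(1/\delta).$$

Offline, the reference allocations give flow time at most 8 per gadget of length $20B$. With Lemma 3, this gives $F^*=O(D/B+\delta^2\lambda_0)=O(1)$. The ratio is $\Omega(1/\delta)=\Omega(c)$. ∎

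## 4 Discussion

### 4.1 What Is the Workload Really Doing?

The reserve gadget asks which work should be postponed. Postponing the reserve job leaves only one job waiting through an interruption, but it forgoes the efficiency of serving two batches together. Postponing a batch gains that efficiency, but an interruption then strands many jobs. The offline schedule always chooses correctly.

The deeper levels prevent a cheap recovery from a wrong choice. Serving a stranded job during a pause delays many smaller jobs. The increasing prices account for this delay, and Lemma 1 shows that waiting for a lower price does not pay either.

The logarithm comes from the reserve job. A policy can serve it slowly, and therefore efficiently, which is the loss in (6). The gadget needs $H=\Theta(\log c)$ batches to outweigh this loss. The pair gadget has no reserve job and loses no logarithm.

### 4.2 Limitations

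We have not closed the $\sqrt{\log c}$ gap between Theorems 1 and 2. By Theorem 3, any policy with ratio $o(c)$ must use more than the order of the remaining sizes.

The lower bounds are asymptotic in $c$, and we have not optimized their constants. They use very many jobs and a very wide range of sizes. They make no claim about Poisson arrivals with independent sizes. Theorem 1 holds on every input, but like the model of [1], it uses the speedup $k^p$ even for fractions of a server.

## 5 Conclusion

SRPT is optimal online when speedup is exactly linear. For speedup $k^p$, however, the best competitive ratio grows like $(1-p)^{-1+o(1)}$ as $p\to1$, even with known sizes and randomization. The heSRPT policy was derived for a system without arrivals. With arrivals, its competitive ratio is within a square root of a logarithm of the best possible, and within a constant factor of the best ordinal policy's.

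## Appendix A: Proof of Inequality (1)

Note that $w_i^c=\int_{i-1}^icu^{c-1}du\le c\,i^{c-1}$ for $i\ge1$.

First, since $w$ is increasing, the left side of (1) is at most
$$c\,w_m^{c-1}w_k+c\,w_m^{c-1}(w_m-w_k)=c\,w_m^c\le c^2m^{c-1}.$$

Second, $w_i/i=(1-(1-1/i)^c)^{1/c}$ is decreasing, so $w_i-w_{i-1}\le w_i/i$. Hence
$$(w_i-w_{i-1})w_i^{c-1}\le\frac{w_i^c}i\le\int_{i-1}^icu^{c-2}du=\frac c{c-1}\big(i^{c-1}-(i-1)^{c-1}\big).$$
The left side of (1) is therefore at most
$$c\,k^{c-1}+\frac{c^2}{c-1}\big(m^{c-1}-k^{c-1}\big)\le\frac{c^2}{c-1}m^{c-1}.$$

Finally, $c^2\le c+2$ for $1<c\le2$, and $c^2/(c-1)\le c+2$ for $c\ge2$. ∎

## References

[1] B. Berg, R. Vesilo and M. Harchol-Balter. heSRPT: Optimal parallel scheduling of jobs with known sizes. arXiv:1903.09346, 2019.

[2] L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research* 16(3), 1968.

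[3] B. Berg, R. Vesilo and M. Harchol-Balter. heSRPT: Parallel scheduling to minimize mean slowdown. arXiv:2011.09676, 2020.

[4] R. Vaze and J. Nair. Speed scaling with multiple servers under a sum power constraint. arXiv:2108.06935, 2021.

[5] J. Edmonds. Scheduling in the dark. *Theoretical Computer Science* 235(1), 2000.

[6] R. Vaze. Scheduling for multi-phase parallelizable jobs. arXiv:2205.00518, 2022.

[7] S. Leonardi and D. Raz. Approximating total flow time on parallel machines. *STOC*, 1997.

[8] S. Im, B. Moseley, K. Pruhs and E. Torng. Competitively scheduling tasks with intermediate parallelizability. *ACM Transactions on Parallel Computing* 3(1), 2016.

[9] J. Edmonds and K. Pruhs. Scalably scheduling processes with arbitrary speedup curves. *SODA*, 2009.

[10] Q. Chen, S. Im and A. Petety. Online scheduling via gradient descent for weighted flow time minimization. arXiv:2409.03020, 2024.

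[11] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability* 25A, 1988.

[12] Z. Li, M. Harchol-Balter and B. Berg. Mean field optimal core allocation across malleable jobs. arXiv:2602.01411, 2026.

[13] S. Anand, N. Garg and A. Kumar. Resource augmentation for weighted flow-time explained by dual fitting. *SODA*, 2012.

[14] N. Bansal, H.-L. Chan and K. Pruhs. Speed scaling with an arbitrary power function. *SODA*, 2009.
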